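# An Asymptotically Sharp Hardness Threshold for Oversampled KKT Least Squares in Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Marchi et al. approximate the solution function of a parametric optimization problem by a combination of basis functions whose weights minimize the squared Fischer–Burmeister residual of the KKT conditions at some test parameters. Their theorem that stationary points are global minima needs at least as many basis functions as test parameters. We determine how much of it survives oversampling for quadratic programs with sign constraints and parameter-dependent Hessians with spectrum in $[\mu,L]$, $\mu>0$. Let $\Lambda=\max\{1/\mu,L/2\}$. Fix any Gaussian basis and any set of test parameters that outnumbers it, even by one. If $L$ is large enough and $\mu^2L$ is small enough, the least-squares problem is NP-hard to approximate within the factor $0.15\Lambda$. For three suitable Gaussians and four test parameters, the factor rises to $(3-2\sqrt2-\varepsilon)\Lambda$. The constant $3-2\sqrt2\approx0.1716$ is optimal unless P = NP: for $\Lambda\ge200$, a convex surrogate achieves $(3-2\sqrt2)\Lambda+5\sqrt\Lambda$ for all bases and test parameters.

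**Keywords** Parametric optimization · Radial basis functions · Fischer–Burmeister function · Hardness of approximation · Implicit Lagrangian

**Mathematics Subject Classification** 90C31 · 90C33 · 90C60

## 1 Introduction

This paper is concerned with the limits of a least-squares method for parametric optimization due to De Marchi, Dreves, Gerdts, Gottschalk and Rogovs [6]. The method represents the primal and dual solutions by $K$ basis functions and minimizes the squared KKT residual, summed over $N$ test parameters. Under definiteness and rank conditions, every stationary point is a global minimum. One of these conditions forces $N\le K$ and makes the test parameters independent of each other. A small model fitted to many test parameters is not covered. It is natural to ask whether weights with nearly minimal residual can still be computed in that case.

Two lines of earlier work bear on this question. The first concerns merit functions for a single problem. Stationarity results for the Fischer–Burmeister function are given in [8, 10], and Lüken and Lucia [15] prove a result of this type for the per-sample loss of a learned solver. The implicit Lagrangian of Mangasarian and Solodov [17] is equivalent to the squared natural residual [16], and so is the squared Fischer–Burmeister residual [20]. Its convexity for strongly monotone affine problems and large penalty parameters goes back to Peng [18].

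The second line concerns fitting within a restricted function class. Dong, Grigas and Gupta [7] learn solution paths of unconstrained problems by minimizing the expected objective over a linear space. Residual losses for monotone parametric equations are analyzed in [5], where quasi-optimality holds for global minimizers of the loss. Lee and Yang [13] study the nonconvex Bellman residual under linear function approximation. Hardness of approximation is known for a different task in parametric quadratic programming, the computation of Lipschitz constants [14]. We are not aware of published approximability bounds for the problem of [6].

Here we prove matching bounds for strongly convex quadratic programs with sign constraints and parameter-dependent Hessians. Let the eigenvalues lie in $[\mu,L]$ and put $\Lambda=\max\{1/\mu,L/2\}$. Unless P = NP, the best factor that a polynomial-time algorithm can guarantee over all bases and test parameters is
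$$(3-2\sqrt2+o(1))\,\Lambda\qquad\text{as } L\to\infty,\ \mu^2L\to0 .$$
For the balanced scaling $\mu=1/L$, the number $\Lambda$ is the square root of the condition number. Careful placement of the parameters helps very little: every fixed Gaussian configuration with $N>K$ is hard within $0.15\Lambda$ in this regime. The lower bounds are the main contribution. An upper bound of order $\Lambda$ can be assembled from [16–18, 20], and what we add on that side is the optimal constant.

Section 2 fixes the setting. We prove the upper bound in Sect. 3 and the lower bounds in Sect. 4. In Sect. 5, the same construction shows that the rank condition of [6] is necessary for Gaussian bases, even if an exact fit exists. Section 6 lists open questions.

## 2 Problem Setting

We study the parametric quadratic program
$$\min_x\ f(x,p):=\tfrac12x^\top Q(p)x+q(p)^\top x\quad\text{s.t.}\quad x_J\ge0, \tag{1}$$
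where $x\in\mathbb R^{n_x}$, $p\in\mathbb R^{n_p}$ and $J\subseteq\{1,\dots,n_x\}$. The matrices $Q(p)$ are symmetric, and
$$\mu I\preceq Q(p)\preceq LI \tag{2}$$
holds with rational numbers $0<\mu\le L$. Throughout,
$$\Lambda:=\max\{1/\mu,\ L/2\},\qquad\gamma:=3-2\sqrt2 .$$
Norms are Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $y^\pm:=\max\{0,\pm y\}$ componentwise.

Let $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function, and let $\Phi$ apply it componentwise. The function $\varphi$ is symmetric, positively homogeneous and 2-Lipschitz in each argument. It satisfies
$$\varphi(a,b)^2\ge(a^-)^2+(b^-)^2,\qquad|\varphi(a,b)|\ge\frac{ab}{a+b}\ \text{ for }a,b>0,\qquad\lim_{a\to\infty}\varphi(a,b)=-b. \tag{3}$$
For $z=(x,\lambda)$ with $\lambda\in\mathbb R^J$, the KKT conditions of (1) are equivalent to
$$0=F(z,p):=\begin{pmatrix}\nabla_xf(x,p)-E_J\lambda\\ \Phi(x_J,\lambda)\end{pmatrix},$$
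where $E_J$ extends a vector by zeros.

Choose basis parameters $\hat p_1,\dots,\hat p_K$, distinct test parameters $p_1,\dots,p_N$ and a kernel $\Psi$, for instance the Gaussian $\Psi(p,\hat p)=\exp(-c^2\|p-\hat p\|^2)$ with $c\ne0$. The method of [6] sets $\tilde z(p):=\sum_k\hat z^k\Psi(p,\hat p_k)$ and determines the weights $\hat z^k$ from
$$\min\ R:=\frac12\sum_{i=1}^N\|F(\tilde z(p_i),p_i)\|^2. \tag{4}$$
The basis enters only through the space
$$V:=\operatorname{span}\big\{(\Psi(p_1,\hat p_k),\dots,\Psi(p_N,\hat p_k))^\top\ \big|\ k=1,\dots,K\big\}\subseteq\mathbb R^N .$$
We call a tuple $Z=(z_1,\dots,z_N)$ *admissible* if each of its coordinates, read as a vector indexed by $i$, belongs to $V$. These are exactly the tuples $(\tilde z(p_i))_i$, so we regard $R$ as a function of admissible $Z$.

The rank condition of [6] reads as follows.

**Assumption 1** $V=\mathbb R^N$.

Under this assumption, [6, Theorem 3.1] shows for problem (1) that every stationary point of $R$ is a zero of $R$. Our lower bounds concern the opposite situation.

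**Assumption 2** $V\ne\mathbb R^N$, and $V$ contains a vector with positive entries.

For Gaussians, Assumption 2 is the negation of Assumption 1. In particular, it holds whenever $N>K$.

For fixed $V$, $\mu$ and $L$, we say that (4) is *NP-hard to approximate within the factor* $\vartheta$ if the following task is NP-hard. Given $J$, rational data $Q(p_i),q(p_i)$ satisfying (2), and a rational $R_0>0$, distinguish $\inf R\le R_0$ from $\inf R>\vartheta R_0$. The dimension $n_x$ is part of the input. It suffices to give the data at the test parameters, since a smooth partition of unity extends them to all $p$ and preserves (2).

## 3 Upper Bound

In this section we construct a convex function that stays close to $R$. Let $\Lambda\ge200$, and put
$$\alpha:=\frac\Lambda2+\frac1{4\Lambda},\qquad T:=\sqrt\alpha\ge10 .$$
We use an asymmetric version of the implicit Lagrangian [17]:
$$\begin{aligned}M(a,b)&:=ab+\min_{\xi\le a}\big(\alpha\xi^2-b\xi\big)+\min_{\zeta\le b}\Big(\frac\alpha2\zeta^2-a\zeta\Big)\\&\phantom{:}=ab+\frac{((b-2\alpha a)^+)^2-b^2}{4\alpha}+\frac{((a-\alpha b)^+)^2-a^2}{2\alpha}.\end{aligned} \tag{5}$$

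**Lemma 3.1** *For all $a,b,\lambda\in\mathbb R$,*
$$\varphi(a,b)^2\le\frac{2\gamma\alpha}{\alpha-1}M(a,b)\qquad\text{and}\qquad M(a,b)\le(\alpha+3T)\big((b-\lambda)^2+\varphi(a,\lambda)^2\big).$$

*Proof* Replacing $\alpha\xi^2$ by $\alpha\xi^2/2$ in (5) gives
$$M(a,b)\ge M_0(a,b):=ab+\frac{((b-\alpha a)^+)^2-b^2+((a-\alpha b)^+)^2-a^2}{2\alpha}.$$
We prove the first inequality for $M_0$. By symmetry, we may assume $a\ge b$.

If $a\ge\alpha b$, then $M_0\ge(\alpha^2-1)b^2/(2\alpha)$. Since $\varphi(a^+,0)=0$, we have $|\varphi(a,b)|\le2(a^-+|b|)\le4|b|$. The claim follows from $\gamma(\alpha+1)\ge16$.

If $a<\alpha b$, then $b>0$ and $h:=a/b+b/a\in[2,\alpha+1/\alpha]$. After division by $ab$, the claim becomes
$$\big(\sqrt{h+2}-\sqrt h\big)^2\le\frac{2\gamma\alpha}{\alpha-1}\Big(1-\frac h{2\alpha}\Big).$$
The left side equals $2h+2-2\sqrt{h^2+2h}$ and is convex, while the right side is affine. At $h=2$ both equal $2\gamma$. At $h=\alpha+1/\alpha$ the left side is at most $1/\alpha$ and the right side exceeds $\gamma$. This proves the first inequality.

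For the second, write $d:=|b-\lambda|$, $\phi:=|\varphi(a,\lambda)|$ and $\rho:=d^2+\phi^2$. In each of four cases we insert a feasible pair $(\xi,\zeta)$ in (5) and use (3).

- Let $a\le0$. The pair $(a,-b^-)$ and the bound $b^-\le\lambda^-+d$ give
$$M\le\alpha a^2+\tfrac\alpha2(b^-)^2\le\alpha\big(a^2+(\lambda^-)^2+d^2\big)\le\alpha\rho .$$
- Let $a>0$ and $\lambda\le a/T$. Then $|\lambda|\le(1+1/T)\phi$, and the pair $(0,b)$ gives
$$M\le\tfrac\alpha2b^2\le\alpha(\lambda^2+d^2)\le(T+1)^2\rho .$$
- Let $a>0$ and $\lambda\ge Ta$. Then $a\le(1+1/T)\phi$ and $b^-\le d$. The pair $(a,-b^-)$ gives
$$M\le\alpha a^2+ad+\tfrac\alpha2d^2\le\big(\alpha+\tfrac1{2\alpha}\big)a^2+\alpha d^2\le(\alpha+2T+2)\rho .$$
- Let $0<a/T<\lambda<Ta$. Then $a\lambda\le(T+3)\phi^2$, $a\le(T+1)\phi$ and $b^-\le d$. The pair $(0,-b^-)$ gives
$$M\le ab^++\tfrac\alpha2d^2\le a\lambda+\tfrac{a^2}{2\alpha}+\alpha d^2\le(T+4)\phi^2+\alpha d^2\le\alpha\rho .$$

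Each bound is at most $(\alpha+3T)\rho$. □

Put $\tau:=2\gamma T/(T-1)$ and $\beta:=4T+5$. With $z_i=(x_i,\lambda_i)$ and $b_i:=\nabla_xf(x_i,p_i)$, define
$$G(Z):=\frac12\sum_{i=1}^N\Big[\sum_{j\in J}\big(\tau M(x_{ij},b_{ij})+\beta(b_{ij}-\lambda_{ij})^2\big)+\frac{\tau\alpha}2\sum_{j\notin J}b_{ij}^2\Big].$$

**Theorem 3.1** *Let (2) hold with $\Lambda\ge200$, and let $V$ be arbitrary. Then $G$ is convex and continuously differentiable, and*
$$R\le G\le(\gamma\Lambda+5\sqrt\Lambda)\,R. \tag{6}$$
*Hence every stationary point $Z$ of $G$ on the admissible tuples satisfies $R(Z)\le(\gamma\Lambda+5\sqrt\Lambda)\inf R$. Given rational data and a rational basis of $V$, an admissible tuple satisfying this bound can be computed in polynomial time.*

*Proof* Fix $i$ and omit it. By (5), the corresponding bracket in $G$ is continuously differentiable. It is the sum of a convex function and $\tau$ times
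$$x^\top b-\frac{\|x\|^2}{2\alpha}-\frac{\|b\|^2}{4\alpha},\qquad b=Qx+q .$$
The Hessian of this expression is $(2\Lambda I-Q)(Q-I/\Lambda)/(2\alpha)$, which is positive semidefinite by (2). Thus $G$ is convex.

Now consider a coordinate $j\in J$ and use the notation of the preceding proof. From $\phi\le|\varphi(a,b)|+2d$ and Lemma 3.1 we get
$$\rho\le(1+1/T)\varphi(a,b)^2+(4T+5)d^2\le\tau M(a,b)+\beta d^2\le\big(\tau(\alpha+3T)+\beta\big)\rho .$$
Moreover,
$$\tau(\alpha+3T)+\beta=2\gamma\alpha+\frac{8\gamma T^2}{T-1}+4T+5\le\gamma\Lambda+6.2\,T\le\gamma\Lambda+4.5\sqrt\Lambda .$$
A coordinate $j\notin J$ contributes $b_j^2$ to $2R$, and $1\le\tau\alpha/2\le\tau(\alpha+3T)$. Summation gives (6).

The slack in the last estimate allows us to round $\tau$ and $\beta$ up to rational numbers. After introducing one variable for each positive part in (5), minimizing $G$ is a convex quadratic program that is bounded below. Such programs with rational data can be solved exactly in polynomial time [12]. □

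## 4 Lower Bounds

We now show that the leading term in (6) cannot be improved by any polynomial-time method unless P = NP. A single reduction, summarized in Theorem 4.1, yields both main results, Theorems 4.2 and 4.3.

The starting point is the regular Label Cover theorem [1, 9, 19]. An instance is a bipartite graph $(U,U',E)$ with a map $P_{jj'}:\Sigma\to\Sigma'$ for each edge $(j,j')$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $U'$. It satisfies $(j,j')$ if $P_{jj'}$ sends the label of $j$ to that of $j'$. For every $\delta'>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\delta'|E|$ edges. This holds for graphs in which all vertices on the same side have the same degree, with degrees and alphabets depending only on $\delta'$.

We need a geometric form of this theorem. It uses the standard ideas behind the hardness of quadratic programming and of norm maximization over polytopes [2, 3]. See also [4] for gap problems with sign vectors.

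**Lemma 4.1** *For every $\delta>0$ there is an $H$ with the following property. Given integer matrices $A$ and $B\in\mathbb Z^{n\times m}$ and an integer vector $e$, with $\|A\|,\|B\|\le H$ and $m,\|e\|^2\le Hn$, it is NP-hard to distinguish the following cases.*

- *(Y) There is a $y^\circ\in\{0,1\}^m$ with $Ay^\circ=e$ and $By^\circ\in\{-1,1\}^n$.*
- *(N) Every $y\in\mathbb R^m$ satisfies $\|By\|\le\delta\sqrt n+H(\|Ay-e\|+\|y^-\|)$.*

*Proof* Take $\delta'=\delta^2/2$. Implied constants in this proof depend only on $\delta$. Let $y$ have a block $y_j$ for each vertex, indexed by its labels, and regard $P_{jj'}$ as a 0–1 matrix. The system $Ay=e$ consists of $\mathbf 1^\top y_j=1$ for all vertices and $P_{jj'}y_j=y_{j'}$ for all edges. The entries of $By$ are the numbers $\sigma^\top y_{j'}$ for $j'\in U'$ and $\sigma\in\{-1,1\}^{\Sigma'}$. Thus
$$n=2^{|\Sigma'|}|U'|,\qquad\|By\|^2=2^{|\Sigma'|}\sum_{j'\in U'}\|y_{j'}\|^2 .$$
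The size and norm bounds hold because degrees and alphabets are bounded. The indicator vector of a labeling that satisfies all edges gives (Y).

Suppose that every labeling satisfies at most $\delta'|E|$ edges. Given $y$, put $\Delta:=\|Ay-e\|+\|y^-\|$, and let $\bar y$ be the blockwise projection of $y$ onto the unit simplices. By Hoffman's bound [11], the distance of a block $y_j$ to its simplex is $O(|\mathbf 1^\top y_j-1|+\|y_j^-\|)$. Hence $\|y-\bar y\|$ and $\|A\bar y-e\|$ are $O(\Delta)$. For each edge,
$$\|\bar y_{j'}\|^2\le2\,\bar y_{j'}^\top P_{jj'}\bar y_j+\|P_{jj'}\bar y_j-\bar y_{j'}\|^2 .$$
The number $\bar y_{j'}^\top P_{jj'}\bar y_j$ is the probability that the edge is satisfied when the labels are drawn independently according to $\bar y$. Summing over the edges and using regularity, we obtain $\|B\bar y\|^2\le\delta^2n+O(\Delta^2)$. This implies (N). □

Next we set up the reduction. Let Assumption 2 hold, and let $S\ne\emptyset$ be the union of the supports of the vectors in $V^\perp$. A generic $\nu\in V^\perp$ has support exactly $S$, and we fix one. The unit vectors with index outside $S$ lie in $V$. Therefore a vector of $V$ stays in $V$ if its entries outside $S$ are set to zero.

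We call a triple $s,t,u\in V$ *compatible* if these vectors vanish outside $S$ and
$$s_i>0,\qquad t_i>0,\qquad u_i^2=s_it_i\qquad(i\in S).$$
Fix such a triple and an input $(A,e,B)$ of Lemma 4.1. Assume that
$$L\ge L_0\qquad\text{and}\qquad\mu^2L\le1/L_0 \tag{7}$$
with $L_0\ge1$. Then $\mu\le1/L_0$ and $\mu^2\Lambda\le1/L_0$. Let $\omega$ and $W$ be positive integers, and choose the remaining constants as follows, with $k$ rational.

| | $\theta$ | condition on $k$ | $(W_1,W_2)$ |
|---|---|---|---|
| Case I: $1/\mu\ge L/2$ | $\omega$ | $1+1/\omega\le k\sqrt\mu\le1+2/\omega$ | $(W,0)$ |
| Case II: $1/\mu<L/2$ | $1$ | $1+1/\omega\le k\sqrt L\le1+2/\omega$ | $(0,W)$ |

From now on, $C$ denotes constants that depend only on $V,\nu,s,t,u$ and $H$.

The variables are $x=(y,a,v,(w^l)_{l\in S})$. The blocks $y\in\mathbb R^m$ and $a,v\in\mathbb R^n$ are constrained to be nonnegative, with multipliers $\lambda^y,\lambda^a,\lambda^v$. The blocks $w^l$ are free and have the dimension of the map $\ell_i$ below. For $i\in S$, define the affine functions
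$$\hat y_i:=\frac y{\omega s_i},\qquad\hat a_i:=\frac a{s_i}-\mathbf 1,\qquad\hat b_i:=\theta\Big(\hat a_i-\frac{v-W_1s_i\mathbf 1}{ku_i}\Big),$$
$$\ell_i:=\big(A\hat y_i-e,\ \ \hat a_i-B\hat y_i,\ \ \hat b_i+B\hat y_i\big),\qquad\pi_i:=\omega^2w^i-\ell_i/\omega .$$
With $\bar x_i:=(0,s_i\mathbf 1,W_1s_i\mathbf 1,0)$, the objective at $p_i$ is, up to an additive constant,
$$f_i(x):=s_it_i\Big(\frac{\|\hat b_i\|^2}{2\theta}+\mathbf 1^\top\hat a_i\Big)+W_2s_i\mathbf 1^\top v+\frac12\|\pi_i\|^2+\frac{\omega^4}2\sum_{l\ne i}\|w^l\|^2+\frac\mu2\|x-\bar x_i\|^2. \tag{8}$$
For $i\notin S$ we take $f_i(x):=\frac12\|x\|^2$. When a tuple $Z$ is given, all functions with index $i$ are evaluated at $x_i$.

The blocks have the following roles. Through the relation $\nu$, the blocks $w^l$ force $\ell_i\approx0$. The pair $(a_j,\partial f_i/\partial a_j)$ then lies near the line through $(2s_i,0)$ and $(0,2t_i)$. In case (Y) it can reach one of these complementary points. In case (N), most pairs stay near the midpoint $(s_i,t_i)$. Along this line the derivative decreases as $a_j$ increases. The block $v$ reconciles this with convexity, at a cost of order $1/\Lambda$ per pair.

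**Lemma 4.2** *Let $\omega$ be large enough, then $L_0$ large enough, and finally $W$ large enough depending also on $\mu$ and $L$. These choices can be made independently of the input so that the following statements hold.*

- *The Hessians of all $f_i$ satisfy (2), with a margin below $L$ that is independent of the input.*
- *Every $y^\circ$ as in (Y) yields an admissible tuple $Z^\circ$ with $\hat y_i=y^\circ$ for $i\in S$ and*
$$R(Z^\circ)\le\Big(1+\frac C\omega\Big)\frac{n\,s^\top t}\Lambda. \tag{9}$$

*Proof* All terms in (8) are convex, and the last one has Hessian $\mu I$. The Hessian of the first term has norm $\theta(t_i/s_i+k^{-2})$. The Jacobian of $\ell_i$ has norm at most $C\theta(1+1/k)$. Hence
$$\|\nabla^2f_i\|\le\mu+\theta\Big(\frac{t_i}{s_i}+\frac1{k^2}\Big)+2\omega^4+\frac{C\theta^2}{\omega^2}\Big(1+\frac1{k^2}\Big).$$
In Case I we have $k\ge1$, so this is at most $C\omega^4$. In Case II it is at most
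$$C\omega^4+\frac{1+C/\omega^2}{(1+1/\omega)^2}L\le C\omega^4+\frac L{1+1/\omega}$$
for $\omega\ge C$. Both bounds are less than $L$ for large $L_0$.

For the second statement, put $\sigma:=By^\circ$, $k_1:=k(1+1/\theta)$ and $k_2:=1/k+\mu k_1$. Choose
$$y_i=\omega s_iy^\circ,\qquad a_i=s_i(\mathbf 1+\sigma),\qquad v_i=W_1s_i\mathbf 1+k_1u_i\sigma,\qquad w_i^l=0 .$$
For $i\in S$ this gives $\hat y_i=y^\circ$, $\hat a_i=\sigma$, $\hat b_i=-\sigma$ and $\ell_i=\pi_i=0$. Therefore
$$\nabla_yf_i=\mu\omega s_iy^\circ,\quad\nabla_af_i=t_i(\mathbf 1-\sigma)+\mu s_i\sigma,\quad\nabla_vf_i=W_2s_i\mathbf 1+k_2u_i\sigma,\quad\nabla_{w^l}f_i=0 .$$
Set $\lambda_i^y=0$ and $\lambda_i^a=t_i(\mathbf 1-\sigma)$. Complementarity then holds exactly in the blocks $y$ and $a$, which contribute at most $C\omega^2\mu^2n$ to $2R$. For $L_0\ge\omega^3$ this is at most $Cn/(\omega\Lambda)$.

In Case I, set $\lambda_i^v=k_2u_i\sigma/2$. By the limit in (3), the contribution of one coordinate of $v_i$ to $2R$ tends, as $W\to\infty$, to
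$$k_2^2u_i^2/2\le2\mu u_i^2(1+C/\omega).$$
In Case II, set $\lambda_i^v=Ws_i\mathbf 1+k_2u_i\sigma$. The stationarity residual of the block $v$ vanishes, and the contribution of one coordinate tends to
$$k_1^2u_i^2\le(4/L)\,u_i^2(1+C/\omega).$$
In both cases the bound equals $(2/\Lambda)u_i^2(1+C/\omega)$. Only finitely many limits are involved, one for each $i\in S$ and each sign, so $W$ does not depend on the input.

Every coordinate of $Z^\circ$ is a linear combination of $s,t,u$. Thus $Z^\circ$ is admissible, and it vanishes together with its residual outside $S$. Summation gives (9). □

The next lemma is where $V\ne\mathbb R^N$ is used.

**Lemma 4.3** *Let $Z$ be admissible and $D:=\sqrt{2R(Z)}$. Then, for all $i\in S$,*
$$\|\ell_i\|+\|\hat y_i^-\|\le CD/\omega, \tag{10}$$
$$\|a_i-s_i\mathbf 1\|+\|\nabla_af_i-t_i\mathbf 1\|\le(2s_i+t_i)\|B\hat y_i\|+CD/\omega. \tag{11}$$

*Proof* Since $w^l$ is free, $g_i^l:=\nabla_{w^l}f_i$ is a block of $F(z_i,p_i)$, and so $\|g_i^l\|\le D$. For $i,l\in S$, equation (8) gives
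$$g_i^l=(\omega^4+\mu)w_i^l\quad(i\ne l),\qquad g_l^l=(\omega^4+\mu)w_l^l-\omega\ell_l .$$
Admissibility implies $\sum_i\nu_iw_i^l=0$. Hence
$$\sum_{i\in S}\nu_ig_i^l=-\nu_l\,\omega\,\ell_l .$$
As $\nu_l\ne0$, this bounds $\ell_l$. Furthermore, $\|y_i^-\|\le D$ by (3). This proves (10).

Solving the formula for $g_i^i$ for $w_i^i$, we find
$$\pi_i=\frac{\omega^2g_i^i-\mu\ell_i/\omega}{\omega^4+\mu},\qquad\text{so}\qquad\|\pi_i\|\le CD/\omega^2 .$$
Next, $a_i-s_i\mathbf 1=s_i\hat a_i$ and
$$\nabla_af_i-t_i\mathbf 1=t_i\hat b_i+\mu s_i\hat a_i-\frac1\omega\Big(\frac{\partial\ell_i}{\partial a}\Big)^{\!\top}\pi_i,$$
where $\|\partial\ell_i/\partial a\|\le(1+\theta)/s_i\le C\omega$. Both $\|\hat a_i\|$ and $\|\hat b_i\|$ are at most $\|B\hat y_i\|+\|\ell_i\|$. Together with (10) and $\mu\le1$, this yields (11). □

**Theorem 4.1** *Let Assumption 2 hold, let $(s,t,u)$ be compatible, and put*
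$$\Gamma:=\frac1{2s^\top t}\,\min_{\lambda\in V}\big(\|t-\lambda\|^2+\|\Phi(s,\lambda)\|^2\big). \tag{12}$$
*For every $\varepsilon\in(0,\Gamma)$ there is an $L_0$ such that, for all $\mu,L$ satisfying (7), problem (4) is NP-hard to approximate within the factor $(\Gamma-\varepsilon)\Lambda$.*

*Proof* We apply the construction to Lemma 4.1. In case (Y), the bound (9) holds.

In case (N), let $Z$ be any admissible tuple. By (10),
$$\|B\hat y_i\|\le\delta\sqrt n+CD/\omega\qquad(i\in S).$$
The vector with blocks $\big(\nabla_af_i-\lambda_i^a,\ \Phi(a_i,\lambda_i^a)\big)$, $i\in S$, has norm at most $D$. We compare it with the vector with blocks
$$\big(t_i\mathbf 1-\lambda_i^a,\ \Phi(s_i\mathbf 1,\lambda_i^a)\big),\qquad i\in S .$$
By (11) and the Lipschitz property of $\varphi$, their distance is at most $C_0\delta\sqrt n+CD/\omega$. Here $C_0:=2\sum_i(2s_i+t_i)$ does not depend on $H$.

For each $j=1,\dots,n$, the vector $(\lambda^a_{ij})_{i\in S}$, extended by zeros, lies in $V$. By (12), the squared norm of the second vector is therefore at least $2\Gamma n\,s^\top t$. Hence
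$$(1+C/\omega)\sqrt{2R(Z)}\ge\big(\sqrt{2\Gamma s^\top t}-C_0\delta\big)\sqrt n. \tag{13}$$
Choose $\delta$ small, which fixes $H$ and $C$, and then $\omega$ large. The lower bound on $R$ from (13) then exceeds $(\Gamma-\varepsilon/2)\Lambda$ times the upper bound (9). Finally, choose $L_0$ and $W$ by Lemma 4.2.

If $s,t,u$ are rational, so are the data, and the reduction runs in polynomial time. Otherwise, we replace their nonzero entries in the definition of $f_i$ by close rational numbers, but keep the tuple $Z^\circ$. By the bounds in Lemma 4.1, the changes of $Q(p_i)$ and $q(p_i)/\sqrt n$ tend to zero in norm with the rounding error, uniformly in the input. Also, $\|Z^\circ\|/\sqrt n$ is bounded. Thus the bound on $R(Z^\circ)/n$ and the upper eigenvalue bound change arbitrarily little, and the lower eigenvalue bound still holds by (8).

The proofs of Lemma 4.3 and of (13) use neither $s,t,u\in V$ nor $u_i^2=s_it_i$, and the minimum in (12) is continuous in $(s,t)$. One sufficiently fine rounding, independent of the input, therefore preserves a gap larger than $(\Gamma-\varepsilon)\Lambda$. We may take $R_0$ to be a fixed rational multiple of $n$. □

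It remains to estimate $\Gamma$. Consider the coercive function
$$\chi(\xi):=\xi^2+\varphi(1,1+\xi)^2 .$$
With $b=1+\xi$ we have $\varphi(1,b)>-1$ and $\partial_b^2\varphi(1,b)=(1+b^2)^{-3/2}\in(0,1]$. Hence $\chi''=2+2(\partial_b\varphi)^2+2\varphi\,\partial_b^2\varphi>0$. The tangents at $\xi=-1/4$ and $\xi=0$ give
$$\chi(\xi)\ge\frac5{16}-\frac1{10}\Big(\xi+\frac14\Big)\qquad\text{and}\qquad\chi(\xi)\ge2\gamma(1+\xi), \tag{14}$$
with equality only at the respective point of tangency.

**Theorem 4.2** *Let Assumption 2 hold. There is an $L_0$, depending only on $V$, such that for all $\mu,L$ satisfying (7), problem (4) is NP-hard to approximate within the factor $0.15\Lambda$.*

*Proof* Take a positive vector in $V$, set its entries outside $S$ to zero, and use the result as $s=t=u$. By homogeneity,
$$\|s-\lambda\|^2+\|\Phi(s,\lambda)\|^2\ge\sum_{i\in S}s_i^2\,\chi(\lambda_i/s_i-1),$$
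so $\Gamma\ge\frac12\min\chi$. The first inequality in (14) shows $\chi(\xi)>0.3$ for $\xi\le-1/8$. The second shows $\chi(\xi)\ge7\gamma/4>0.3$ for $\xi\ge-1/8$. Thus $\Gamma>0.15$, and Theorem 4.1 applies. □

A specific configuration closes the remaining gap to Theorem 3.1.

**Theorem 4.3** *Let $\varepsilon\in(0,\gamma)$, and let $\Psi$ be the Gaussian kernel on $\mathbb R^2$ with any $c\ne0$. There are $K=3$ basis parameters, $N=4$ test parameters and an $L_0$ such that, for all $\mu,L$ satisfying (7), problem (4) is NP-hard to approximate within the factor $(3-2\sqrt2-\varepsilon)\Lambda$. The corresponding space $V$ has a rational basis.*

*Proof* Take the basis parameters $(1,1)$, $(-1,1)$, $(1,-1)$ and the test parameters $(1,0)$, $(-1,0)$, $(0,h)$, $(0,-h)$ with $h\ge1$. For each center in $\{-1,1\}^2$, the vector $\xi\in\mathbb R^4$ of values of the Gaussian satisfies
$$\xi_3+\xi_4=\eta(\xi_1+\xi_2),\qquad\eta:=\exp\big(c^2(1-h^2)\big)\frac{\cosh(2c^2h)}{\cosh(2c^2)}. \tag{15}$$
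Differences of the three basis vectors give nonzero multiples of $(1,-1,0,0)$ and $(0,0,1,-1)$, and $V$ also contains a positive vector. Hence $V$ is the hyperplane (15), and $S=\{1,2,3,4\}$.

As $h$ varies, $\eta$ takes every value in $(0,1]$. For a small rational $r>0$, choose $h$ such that $\eta=2r/(1+r^4)$. Then
$$s=(1/r,\ r^3,\ 1,\ 1),\qquad t=(r^3,\ 1/r,\ 1,\ 1),\qquad u=(r,\ -r,\ 1,\ -1)$$
is a compatible triple with $s^\top t=2+2r^2$.

Write $\lambda\in V$ as $t+\xi$ with $\xi\in V$. Then
$$\|t-\lambda\|^2+\|\Phi(s,\lambda)\|^2\ge\xi_1^2+\xi_2^2+\chi(\xi_3)+\chi(\xi_4).$$
If $\xi_1^2+\xi_2^2\ge1$, the right side exceeds $4\gamma$. Otherwise, (15) gives $\xi_3+\xi_4\ge-2\eta$, and by (14) the right side is at least $4\gamma(1-\eta)$. Therefore
$$\Gamma\ge\gamma\,\frac{1-\eta}{1+r^2},$$
and this bound tends to $\gamma$ as $r\to0$. Theorem 4.1 completes the proof. □

**Remark 4.1** Adding the basis parameter $(-1,-1)$ does not change $V$. Theorem 4.3 thus also holds with $N=K=4$. In particular, $N\le K$ does not imply Assumption 1 for Gaussians if the test parameters differ from the basis parameters.

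**Remark 4.2** Let $\kappa=L/\mu$. Multiplying $f$ by a positive constant changes $R$ and $\Lambda$, but not $\kappa$. We always have $\Lambda\ge\sqrt{\kappa/2}$, with equality for $\mu L=2$. Condition (7) holds for every fixed value of $\mu L$ once $\kappa$ is large. Among these normalizations, $\mu L=2$ therefore has the smallest threshold, namely $(\gamma+o(1))\sqrt{\kappa/2}$.

## 5 Non-Global Local Minima

If the basis can fit the solution exactly at the test parameters, minimizing $G$ finds such a fit. One might hope that local minimization of $R$ does so too. The following result rules this out for every configuration satisfying Assumption 2, without any complexity hypothesis.

**Theorem 5.1** *Let Assumption 2 hold. There are $0<\mu\le L$ and a problem (1) satisfying (2) such that $\min R=0$ and $R$ has a local minimizer with positive value.*

*Proof* We use the construction (8) with $A=(1,1)$, $e=1$, $B=(1,-1)$ and the triple $s=t=u$ from Theorem 4.2. Take $\mu=1/L$, so that Case I applies. Lemma 4.2 with $y^\circ=(1,0)$ and $y^\circ=(0,1)$ gives admissible tuples $Z^+$ and $Z^-$ with $R(Z^\pm)\le C/\Lambda$.

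Fix $l\in S$. The linear function $B\hat y_l$ equals $\pm1$ at $Z^\pm$. If $B\hat y_l=0$, then (11) and $\chi>0.3$ give $D\ge\sqrt{0.3}\,s_l-CD/\omega$. For large $\omega$ we conclude that $D\ge s_l/2$ on this hyperplane.

Let $Z^*$ be $Z^+$ with all $\lambda_i^v$ replaced by zero. It is admissible and, for large $W$, satisfies all complementarity conditions. By the gradient formulas in the proof of Lemma 4.2, its stationarity residuals $d_i$ satisfy $\sum_i\|d_i\|^2\le C/\Lambda$. Replace $q(p_i)$ by $q(p_i)-d_i$, and call the new least-squares function $R'$. Then $R'(Z^*)=0$ and
$$\big|\sqrt{2R'}-\sqrt{2R}\big|\le C/\sqrt\Lambda$$
everywhere. For large $\Lambda$, the value $R'(Z^-)$ is therefore smaller than the infimum of $R'$ on the hyperplane $B\hat y_l=0$.

By strong convexity, $Z^*$ is the only zero of $R'$. The convex function $G$ of the modified problem thus has a unique minimizer, and hence bounded level sets. By (6), $R'$ has bounded level sets as well. So $R'$ attains its minimum over the admissible tuples with $B\hat y_l\le0$, and it does so at a point with $B\hat y_l<0$. This point is a local minimizer. It differs from $Z^*$, so its value is positive. Any weights that represent it form a local minimizer of (4). □

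Together with [6, Theorem 3.1], this gives an exact criterion. For a Gaussian basis, all stationary points of (4) are global minima for every strongly convex problem (1) if and only if Assumption 1 holds.

## 6 Conclusion and Outlook

For strongly convex quadratic programs with sign constraints, we have determined how far the global optimality result of [6] extends beyond interpolation. With a Gaussian basis, one surplus test parameter already allows non-global local minima. If $L$ is large and $\mu^2L$ is small, it also makes the least-squares problem NP-hard to approximate within $0.15\Lambda$. In this regime, the threshold over all configurations is $(3-2\sqrt2+o(1))\Lambda$, and a convex quadratic program attains it.

Several questions remain open. For a single fixed configuration, our results locate the leading constant only between $0.15$ and $3-2\sqrt2$. The sharp lower bound is not proved outside the range (7). Finally, the reduction uses Hessians that vary with the parameter. It would be interesting to know the threshold when only the linear term varies, which is closer to the situation in linear model predictive control.
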